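# Divergence of viscosity approximations on weakly compact sets under a uniformly Gâteaux differentiable norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a separable Banach space containing an isomorphic copy of $L^1[0,1]$. We prove that $E$ has an equivalent norm which is uniformly Gâteaux differentiable and locally uniformly convex, and for which some weakly compact convex set admits a nonexpansive self-mapping without fixed points. The viscosity approximations of this mapping have no strong cluster point as the viscosity parameter tends to zero. On $L^1[0,1]$ the norm can also be taken weak Hadamard differentiable and arbitrarily close to the usual norm. The same construction, with a bounded closed convex domain, works in every separable nonreflexive space. Together with the recent fixed point theorem for reflexive spaces, this shows that a separable space is reflexive exactly when viscosity approximations on bounded closed convex sets converge strongly in every equivalent uniformly Gâteaux differentiable norm.

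## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. We write $\Sigma_C$ for the set of self-mappings of $C$ with Lipschitz constant less than one. A mapping $T:C\to E$ is *nonexpansive* if its Lipschitz constant is at most one, and $F(T)$ denotes its fixed point set. For $f\in\Sigma_C$, the *viscosity approximations* of $T$ are the solutions of

$$x_t=tf(x_t)+(1-t)Tx_t,\qquad 0<t<1. \tag{1.1}$$

When $T(C)\subset C$, their explicit counterpart is

$$x_0\in C,\qquad x_{n+1}=\lambda_nf(x_n)+(1-\lambda_n)Tx_n,\qquad \lambda_n\in[0,1]. \tag{1.2}$$

For constant $f$ and bounded $C$, Browder [3] and Halpern [12] proved in 1967 that the path (1.1) of a self-mapping converges strongly in Hilbert space. Reich [20] obtained the same conclusion in uniformly smooth spaces. Takahashi and Ueda [23] and Ha and Jung [11] worked in reflexive spaces with a uniformly Gâteaux differentiable norm, under an additional fixed point or convexity hypothesis. Weakly inward nonself-mappings were treated by Xu and Yin [26] and by Morales and Jung [16]. Nonconstant $f$ was introduced by Moudafi [17] and studied in Banach spaces by Xu [25]. Jung [13] combined these two directions. His Corollary 3.1 gives strong convergence of (1.1) for weakly inward $T$ and bounded $C$, in a uniformly convex space with a uniformly Gâteaux differentiable norm.

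The usual Banach space proof has three parts. Weak compactness provides an asymptotic center, a fixed point is found in that center, and uniform Gâteaux differentiability forces convergence to it. The second part accounts for a recurring hypothesis, stated for instance in the abstract of [13]: weakly compact convex subsets of $E$ are assumed to have the fixed point property.

This hypothesis is automatic in uniformly smooth spaces (see [10, 24]) and, by a recent theorem [18], in all reflexive spaces. On the other hand, Alspach [1] showed that it fails in $L^1[0,1]$. His example, and those of Schechtman [21] and of Burns, Lennard and Sivek [4], use the usual norm of $L^1$, which is neither smooth nor strictly convex. They leave the following question. *If the norm is uniformly Gâteaux differentiable, and perhaps also strictly convex, do viscosity approximations converge strongly on every weakly compact convex set?*

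In this paper we answer the question in the negative. We construct a locally uniformly convex and uniformly Gâteaux differentiable norm on $L^1[0,1]$ for which the unit ball of $L^\infty$ fails the fixed point property (Theorem 3.2). We have found no earlier example in the literature with a uniformly Gâteaux differentiable norm. The construction extends to every separable space containing $L^1[0,1]$ (Corollary 3.1), and leads to a characterization of separable reflexive spaces (Theorem 3.3).

The difference quotients of our norm on $L^1[0,1]$ converge uniformly in the base point for each direction. They also converge uniformly on weakly compact sets of directions for each base point. Theorem 3.4 shows that strong convergence is restored when these two uniformities hold jointly.

## 2. Preliminaries

All norms considered on $E$ are equivalent to the given one, and $B(N)$ denotes the closed unit ball of a norm $N$. For a convex function $g$, finite and continuous near $x$, put

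$$\Delta_g(x,y,t)=\frac{g(x+ty)+g(x-ty)-2g(x)}{t},\qquad t>0.$$

A norm $N$ is *uniformly smooth along* a bounded set $M$ if

$$\lim_{t\to0}\ \sup\{\Delta_N(x,y,t):N(x)=1,\ y\in M\}=0.$$

It is *uniformly Gâteaux differentiable* if this holds for every singleton $M$.

Let $\mathcal B$ be one of three families: the finite, the weakly compact, or the bounded subsets of $E$. We call $g$ *$\mathcal B$-smooth at $x$* if $\sup_{y\in M}\Delta_g(x,y,t)\to0$ for every $M\in\mathcal B$. By convexity, this means that $g$ has a Gâteaux derivative $\varphi$ at $x$ and
$$g(x\pm ty)=g(x)\pm t\varphi(y)+o(t)$$
uniformly for $y\in M$. A norm is $\mathcal B$-smooth if it is so at every $x\ne0$. In the three cases it is called *Gâteaux*, *weak Hadamard* and *Fréchet differentiable*, respectively.

A norm $N$ is *locally uniformly convex* if
$$2N(x)^2+2N(x_n)^2-N(x+x_n)^2\to0$$
implies $x_n\to x$. It suffices to check this for unit vectors. Such a norm is strictly convex, and every separable space has one [6, Section II.2].

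The first lemma is a standard smoothing device; compare [2] and [6, Chapter II].

**Lemma 2.1.** *Let $N$ be a norm on $E$, $H$ a Hilbert space with closed unit ball $B_H$, and $A:H\to(E,N)$ a bounded linear operator. Then*
$$N_A(x)=\min_{\xi\in H}\big(N(x-A\xi)^2+\|\xi\|^2\big)^{1/2}$$
*is a norm with the following properties.*

1. *$(1+\|A\|^2)^{-1/2}N\le N_A\le N$, and $B(N_A)\subset B(N)+A(B_H)$.*
2. *Suppose that for each $\varepsilon>0$ there is $r>0$ with $M\subset rA(B_H)+\varepsilon B(N)$. Then $N_A$ is uniformly smooth along $M$. In particular, $N_A$ is uniformly Gâteaux differentiable if $A$ has dense range.*
3. *If $N$ is locally uniformly convex, or $\mathcal B$-smooth, then so is $N_A$.*

*Proof.* The minimum exists because the function of $\xi$ is convex, continuous and coercive. Thus $N_A$ is the quotient norm for the map $(y,\xi)\mapsto y+A\xi$ on $E\oplus_2H$, and (1) follows.

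Let $\xi$ be a minimizer for $x$. Testing $x\pm tA\eta$ with $\xi\pm t\eta$ gives
$$N_A(x+tA\eta)^2+N_A(x-tA\eta)^2\le2N_A(x)^2+2t^2\|\eta\|^2 .$$
Hence, when $N_A(x)=1$,
$$\Delta_{N_A}(x,y,t)\le t\|\eta\|^2+2N(y-A\eta)\qquad(y\in E,\ \eta\in H).$$
This proves (2).

Let $\xi_n$ be a minimizer for $x_n$, and put $z=x-A\xi$ and $z_n=x_n-A\xi_n$. Then
$$2N_A(x)^2+2N_A(x_n)^2-N_A(x+x_n)^2\ge\big[2N(z)^2+2N(z_n)^2-N(z+z_n)^2\big]+\|\xi-\xi_n\|^2 .$$
Both terms on the right are nonnegative, so local uniform convexity passes to $N_A$. Finally, testing $x\pm ty$ with $\xi$ gives $\Delta_{N_A^2}(x,y,t)\le\Delta_{N^2}(z,y,t)$. If $N$ is $\mathcal B$-smooth, then $N^2$ is $\mathcal B$-smooth everywhere. Hence so is $N_A^2$, and (3) follows. ∎

We call $\mathcal B$ *admissible* for $E$ if every norm on $E$ can be approximated, uniformly on bounded sets, by $\mathcal B$-smooth norms, and some $\mathcal B$-smooth norm is locally uniformly convex.

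**Lemma 2.2.** *The finite sets are admissible for every separable space. The weakly compact sets are admissible for $L^1[0,1]$. The bounded sets are admissible if $E^*$ is separable.*

*Proof.* In the first case take any $A:\ell^2\to E$ with dense range. In the second take the inclusion $A:L^2\to L^1$, as in [2]. Weakly compact subsets of $L^1$ are uniformly integrable, so they satisfy the condition in Lemma 2.1(2).

In both cases $N_{\eta A}$ is $\mathcal B$-smooth for $\eta>0$ and tends to $N$ as $\eta\to0$. It is locally uniformly convex whenever $N$ is.

If $E^*$ is separable, the norms which are both locally uniformly convex and Fréchet differentiable are dense [6, Sections II.2 and II.4]. ∎

The next lemma uses the familiar method of adding high powers of smooth norms. It requires no uniform gap between $p$ and $q$.

**Lemma 2.3.** *Let $\mathcal B$ be admissible for $E$, and let $p,q$ be norms with $p(x)<q(x)$ for all $x\neq0$. Then there is a locally uniformly convex, $\mathcal B$-smooth norm $N$ with $p\le N\le q$.*

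*Proof.* For $k\ge1$ put $t_k=2^{-k}$ and $w_k=(1-t_k)p+t_kq$. Choose $\mathcal B$-smooth norms $a_k$ with
$$(1-2t_k^2)w_k\le a_k\le(1-t_k^2)w_k ,$$
and a locally uniformly convex $\mathcal B$-smooth norm $a_0\le q/2$. Take integers $2\le m_1<m_2<\cdots$ with $(1-t_k^2)^{m_k}\le2^{-k-1}$. Define
$$\Phi=a_0^2+\sum_{k\ge1}a_k^{m_k}:E\to[0,\infty].$$
This function is even, convex and lower semicontinuous, and $\Phi\le1$ on $B(q)$. If $p(x)\ge1$, then for all large $k$,
$$a_k(x)\ge(1-2t_k^2)\big(p(x)+t_k(q(x)-p(x))\big)>1,$$
so $\Phi(x)=\infty$. Therefore $B(q)\subset\{\Phi\le1\}\subset\{p<1\}$, and $\{\Phi\le1\}$ is the unit ball of a norm $N$ with $p\le N\le q$.

Fix $\theta<\theta'<1$. On $\{p\le\theta\}$ we have $a_k\le\theta'$ for all large $k$. There the $q$-Lipschitz constant of $a_k^{m_k}$ is at most $m_k(\theta')^{m_k-1}$, and these numbers are summable. Hence $\Phi$ is Lipschitz on each set $\{p\le\theta\}$ and $\mathcal B$-smooth on $\{p<1\}$. In particular, $\Phi=1$ on the unit sphere of $N$.

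Suppose that $N(x)=N(x_n)=1$ and that $z_n=(x+x_n)/2$ satisfies $N(z_n)\to1$. Since $p(z_n)\le(1+p(x))/2<1$, the points $z_n$ and $z_n/N(z_n)$ eventually lie in one set $\{p\le\theta\}$ with $\theta<1$. Thus $\Phi(z_n)\to1$, that is,
$$\tfrac12\Phi(x)+\tfrac12\Phi(x_n)-\Phi(z_n)\to0 .$$
Every summand of $\Phi$ is convex, so the same holds with $a_0^2$ in place of $\Phi$. Hence $x_n\to x$, and $N$ is locally uniformly convex.

Finally let $N(x)=1$ and $\varphi=\Phi'(x)$. By convexity, $\varphi(x)\ge1$. Given $M\in\mathcal B$, $\varepsilon>0$ and $y\in M\cup(-M)$, put $s=t(\varphi(y)/\varphi(x)+\varepsilon)$. Uniformly in $y$,
$$\Phi\Big(\frac{x+ty}{1+s}\Big)\le\tfrac12\Phi(x+2ty)+\tfrac12\Phi(x-2sx)+O(t^2)=1-\varepsilon t\varphi(x)+o(t).$$
So $N(x+ty)\le1+s$ for small $t$. Adding the estimates for $y$ and $-y$ gives $\Delta_N(x,y,t)\le2\varepsilon$. Thus $N$ is $\mathcal B$-smooth. ∎

**Lemma 2.4.** *Let $C$ be bounded, $S:C\to C$ nonexpansive, $T=(I+S)/2$ and $f\in\Sigma_C$. Then $x_t-Sx_t\to0$ in (1.1) as $t\to0$, and $x_n-Sx_n\to0$ in (1.2) whenever $\lambda_n\to0$. In particular, if $F(S)=\emptyset$, neither has a strong cluster point.*

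*Proof.* Note that $I-S=2(I-T)$ and $\|x_t-Tx_t\|\le t\operatorname{diam}C$. By the theorem of Edelstein and O'Brien [9],
$$c_m=\sup_{x\in C}\|T^{m+1}x-T^mx\|\to0.$$
In (1.2) we have $\|x_{n+m}-T^mx_n\|\le(\lambda_n+\dots+\lambda_{n+m-1})\operatorname{diam}C$. Hence $\limsup_n\|x_n-Tx_n\|\le c_m$ for every $m$. ∎

A mapping $T:C\to E$ is *weakly inward* if, for every $x\in C$, the point $Tx$ lies in the closure of $\{x+\lambda(y-x):y\in C,\ \lambda\ge0\}$. In a smooth space, $J$ denotes the normalized duality mapping. The last lemma is the classical argument of [13, 16, 20, 23]. We include it to show that reflexivity is not used.

**Lemma 2.5.** *Let $E$ have a uniformly Gâteaux differentiable norm and let $C$ be weakly compact and convex. Suppose that every nonempty closed convex subset of $C$ has the fixed point property for nonexpansive self-mappings. If $T:C\to E$ is nonexpansive and weakly inward and $f\in\Sigma_C$, then (1.1) has a unique solution $x_t\in C$, and $x_t$ converges strongly to a fixed point of $T$ as $t\to0$.*

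*Proof.* The contraction $tf+(1-t)T$ is weakly inward, so it has a unique fixed point by Caristi's theorem [5]. For the same reason, the equation $2g(u)=u+Tg(u)$ defines a mapping $g:C\to C$. It is nonexpansive, $F(g)=F(T)$, and $\|g(u)-u\|\le\|Tu-u\|$. For $z\in F(T)$, pairing (1.1) with $J(x_t-z)$ gives
$$\|x_t-z\|^2\le\langle f(x_t)-z,J(x_t-z)\rangle. \tag{2.1}$$

Let $t_n\to0$ and $y_n=x_{t_n}$, so that $y_n-g(y_n)\to0$. Let $\mu$ be a Banach limit. The minimizers of $z\mapsto\mu_n\|y_n-z\|^2$ on $C$ form a nonempty closed convex $g$-invariant set. This set therefore contains some $z\in F(T)$. Uniform Gâteaux differentiability gives $\mu_n\langle y-z,J(y_n-z)\rangle\le0$ for all $y\in C$ [13, Lemma 2.3].

Let $\kappa<1$ be a Lipschitz constant of $f$. Taking $y=f(z)$ and using (2.1), we get $(1-\kappa)\mu_n\|y_n-z\|^2\le0$. So a subsequence of $\{y_n\}$ converges to $z$.

If $z,z'$ are two such limits, pass to the limit in (2.1) for each of them and add. This gives $2\|z-z'\|^2\le(1+\kappa)\|z-z'\|^2$, so $z=z'$. ∎

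## 3. Main results

We begin with a general renorming theorem. A *tail system* on a Banach space $X$ consists of linear projections $P_n$ ($n\ge0$) and mappings $R_n:X\to X$ ($n\ge1$) such that, for all $x,y\in X$,

$$P_0=I,\qquad\|P_n\|\le1,\qquad P_nP_m=P_{\max\{n,m\}},\qquad P_nx\to0, \tag{3.1}$$

$$P_nR_nx=P_nx,\qquad\|R_nx-R_ny\|\le\|P_n(x-y)\|,\qquad\sup_n\|R_n0\|<\infty. \tag{3.2}$$

**Theorem 3.1.** *Let $X$ be a closed subspace of a separable Banach space $E$, let $(P_n,R_n)$ be a tail system on $X$, and let $\mathcal B$ be admissible for $E$. Then there are integers $0=n_0<n_1<\cdots$ and an equivalent norm $N$ on $E$ which is uniformly Gâteaux differentiable, locally uniformly convex and $\mathcal B$-smooth, such that*
$$S=\sum_{j\ge1}2^{-j}R_{n_j}:X\to X$$
*is nonexpansive for $N$. The mapping $S$ has no fixed point provided that*
$$\inf_{k\ge0}\Big\|\sum_{j>k}2^{k-j}P_{n_k}R_{n_j}0\Big\|>0. \tag{3.3}$$
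*If $X=E$ and $\delta>0$, one can take $n_j=j$ and $(1+\delta)^{-1}\|\cdot\|\le N\le\|\cdot\|$.*

*Proof.* Fix $\delta>0$. We divide the proof into five steps.

**Step 1.** *There are integers $0=n_0<n_1<\cdots$ and a bounded operator $A:\ell^2\to E$ with dense range such that every $h\in A(B_{\ell^2})$ admits $l\in X$ with*
$$\|h-l\|\le2\operatorname{dist}(h,X),\qquad\|P_{n_k}l\|\le\delta4^{-k-1}\quad(k\ge0). \tag{3.4}$$

Suppose first that $X=E$, and put $n_k=k$. The set
$$L=\{l\in E:\|P_kl\|\le\delta4^{-k-1}\text{ for all }k\ge0\}$$
is bounded, closed, convex and symmetric. It contains a positive multiple of each vector of $\bigcup_k\ker P_k$, and this union is dense by (3.1). Choose $h_1,h_2,\ldots\in L$ with dense linear span, and put $A\xi=\sum_i2^{-i}\xi_ih_i$. Then $A(B_{\ell^2})\subset L$, and we take $l=h$.

In general, let $\pi:E\to E/X$ be the quotient map. By the Bartle–Graves theorem in Michael's form [15, Section 7], $\pi$ has a continuous right inverse $s$ with $\|s(\zeta)\|\le2\|\zeta\|$. Choose a compact operator $A:\ell^2\to E$ with dense range and $\|A\|\le\delta/12$, and put $l=h-s(\pi h)$. As $h$ ranges over $A(B_{\ell^2})$, these vectors form a compact subset of $X$ and have norm at most $\delta/4$. Since $P_n\to0$ uniformly on compact sets, we can choose the $n_k$ so that (3.4) holds.

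Conditions (3.1) and (3.2) pass to subsequences. From now on we write $P_k,R_k$ for $P_{n_k},R_{n_k}$.

**Step 2.** *An estimate between weighted norms.* For $j\le k$ we have $P_kR_j=P_kP_jR_j=P_k$. Hence
$$P_kS=(1-2^{-k})P_k+\sum_{j>k}2^{-j}P_kR_j. \tag{3.5}$$
Since $\|P_jv\|$ is nonincreasing in $j$, it follows from (3.2) that
$$\|P_k(Sx-Sy)\|\le(1-2^{-k})\|P_k(x-y)\|+2^{-k}\|P_{k+1}(x-y)\|. \tag{3.6}$$
For $0\le\theta\le1$ define
$$b_k(\theta)=1+\delta2^{-k}-\theta\delta2^{-2k-1},\qquad\nu_\theta(v)=\sup_{k\ge0}\frac{\|P_kv\|}{b_k(\theta)}\quad(v\in X).$$
These are norms on $X$, and $(1+\delta)^{-1}\|v\|\le\nu_\theta(v)\le\|v\|$. The weights satisfy
$$(1-2^{-k})b_k(0)+2^{-k}b_{k+1}(0)=b_k(1).$$
Thus (3.6) gives
$$\nu_1(Sx-Sy)\le\nu_0(x-y). \tag{3.7}$$
Consequently, $S$ is nonexpansive for every norm lying between $\nu_0$ and $\nu_1$ on $X$.

**Step 3.** *Construction of $N$.* Since $P_kv\to0$, the supremum defining $\nu_{1/2}(v)$ is attained. Therefore $\nu_{1/2}(v)<\nu_1(v)$ for $v\ne0$. For $z\in E$ put
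$$p(z)=\inf_{x\in X}\big(\nu_{1/2}(x)+3\|z-x\|\big),\qquad q(z)=\inf_{x\in X}\big(\nu_1(x)+4\|z-x\|\big).$$
These are equivalent norms on $E$. They extend $\nu_{1/2}$ and $\nu_1$, because $\nu_\theta\le\|\cdot\|$ on $X$. Moreover, $q(z)\ge p(z)+\operatorname{dist}(z,X)$. Hence $p(z)<q(z)$ for every $z\neq0$.

Let $N'$ be the norm between $p$ and $q$ given by Lemma 2.3, and put $N=(N')_A$. By Lemma 2.1, $N$ is uniformly Gâteaux differentiable, locally uniformly convex and $\mathcal B$-smooth. Also
$$N\le q,\qquad B(N)\subset B(p)+A(B_{\ell^2}). \tag{3.8}$$

**Step 4.** *We have $\nu_0\le N\le\nu_1$ on $X$.* The upper bound follows from (3.8). Let $v\in X$ with $N(v)\le1$. Write $v=z+h$ with $p(z)\le1$ and $h\in A(B_{\ell^2})$, and choose $l$ as in (3.4). For any $x\in X$,
$$\operatorname{dist}(h,X)=\operatorname{dist}(z,X)\le\|z-x\|.$$
So the vector $v-l-x=(z-x)+(h-l)$, which belongs to $X$, has norm at most $3\|z-x\|$. Therefore
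$$\nu_{1/2}(v-l)\le\nu_{1/2}(x)+3\|z-x\|.$$
Taking the infimum over $x$ gives $\nu_{1/2}(v-l)\le1$. By (3.4),
$$\|P_kv\|\le b_k(1/2)+\delta4^{-k-1}=b_k(0)\qquad(k\ge0).$$
Thus $\nu_0(v)\le1$, which proves the lower bound. By (3.7), $S$ is nonexpansive for $N$. If $X=E$, we also obtain $(1+\delta)^{-1}\|\cdot\|\le N\le\|\cdot\|$.

**Step 5.** *Absence of fixed points.* If $Sx=x$, then (3.5) gives
$$P_kx=\sum_{j>k}2^{k-j}P_kR_jx.$$
For $j>k$ we have $\|R_jx-R_j0\|\le\|P_kx\|$. Hence
$$\Big\|\sum_{j>k}2^{k-j}P_kR_j0\Big\|\le2\|P_kx\|\to0,$$
which is incompatible with (3.3). ∎

*Remark 3.1.* (1) Weighted suprema of tail norms were used by Lin [14] to *obtain* the fixed point property in $\ell^1$; see also [7]. Geometric averaging was used in [4] to turn Alspach's isometry into a mapping which strictly decreases distances.

(2) The pointwise inequality $\nu_{1/2}<\nu_1$ provides local uniform convexity and pointwise smoothness. Uniform Gâteaux differentiability comes from a different feature of (3.6): the whole ball $B(\nu_{1/2})$ can be translated by any vector of a fixed set with dense span without leaving $B(\nu_0)$.

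We now answer the question of Section 1.

**Theorem 3.2.** *Let $E=L^1[0,1]$, let $C$ be the weakly compact convex set $\{x\in E:|x|\le1\text{ a.e.}\}$, and let $\delta>0$. There are a norm $N$ on $E$ and a mapping $T:E\to E$ with the following properties.*

1. *$(1+\delta)^{-1}\|x\|_1\le N(x)\le\|x\|_1$ for all $x\in E$.*
2. *$N$ is uniformly Gâteaux differentiable, weak Hadamard differentiable and locally uniformly convex.*
3. *$T$ is nonexpansive for $N$, $T(C)\subset C$, and $T$ has no fixed point in $E$.*
4. *For every $N$-contraction $f:C\to C$, the path (1.1) converges weakly to $0$ as $t\to0$, while*
$$\liminf_{t\to0}\|x_t-y\|_1\ge1\qquad\text{for every }y\in E.$$
*The same conclusions hold for (1.2), as $n\to\infty$, whenever $\lambda_n\to0$.*

*Proof.* Give $\Omega=\{-1,1\}^{\mathbb N}$ its uniform product measure, and put $r_n(\omega)=\omega_n$. We identify $E$ with the space of odd functions in $L^1(\Omega)$, that is, those with $x(-\omega)=-x(\omega)$. Indeed, such a function is determined by its restriction to $\{\omega_1=1\}$. With normalized measure, this set is isomorphic to $[0,1]$. The identification preserves both $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

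**Step 1.** *A tail system.* Let $P_n$ integrate out the coordinates $\omega_1,\dots,\omega_n$. These projections preserve oddness. Functions of finitely many coordinates are dense in $L^1(\Omega)$, so $P_nx\to\int x=0$ for $x\in E$. Thus (3.1) holds. Put
$$\sigma(a)=\max\{1-|a|,0\},\qquad R_nx=P_nx+r_n\,\sigma(P_nx).$$
Since $\sigma$ is even, $R_nx$ is odd. Clearly $P_nR_nx=P_nx$ and $R_n0=r_n$. Since $\sigma$ is $1$-Lipschitz, for real $a,b$ we have
$$\frac12\sum_{\epsilon=\pm1}\big|a-b+\epsilon(\sigma(a)-\sigma(b))\big|=\max\{|a-b|,|\sigma(a)-\sigma(b)|\}=|a-b|.$$
Integrating first in $\omega_n$, we obtain $\|R_nx-R_ny\|_1=\|P_n(x-y)\|_1$. So (3.2) holds. If $x\in C$, then $|R_nx|\le|P_nx|+\sigma(P_nx)=1$. Hence $R_n(C)\subset C$.

For any integers $0=n_0<n_1<\cdots$, the vector in (3.3) is $\sum_{j>k}2^{k-j}r_{n_j}$. Its integral against $r_{n_{k+1}}$ is $1/2$, so (3.3) holds.

Apply Theorem 3.1 with $X=E$ and with $\mathcal B$ the family of weakly compact sets, which is admissible by Lemma 2.2. We obtain $N$ and $S=\sum_j2^{-j}R_j$. With $T=(I+S)/2$, assertions (1)–(3) follow.

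**Step 2.** *Approximate fixed points.* By Lemma 2.4, it suffices to prove the conclusions of (4) for an arbitrary sequence $\{u_n\}\subset C$ with $\|u_n-Su_n\|_1\to0$.

Put $d_k=P_{k-1}-P_k$ for $k\ge1$. The function $d_kR_jx$ equals $d_kx$ for $j<k$, equals $r_k\sigma(P_kx)$ for $j=k$, and vanishes for $j>k$. Therefore
$$d_k(x-Sx)=2^{-k}\big(2d_kx-r_k\sigma(P_kx)\big).$$
For $x\in C$, the numbers
$$\gamma_k(x)=\int\sigma(P_kx)=1-\|P_kx\|_1\qquad(k\ge0)$$
are nonnegative and nondecreasing in $k$. The preceding identity shows that, for each $k\ge1$,
$$2\|d_ku_n\|_1-\gamma_k(u_n)\to0. \tag{3.9}$$
The $d_k$ are mutually orthogonal projections in $L^2$, so
$$\sum_k\|d_ku_n\|_1^2\le\|u_n\|_2^2\le1.$$
Using (3.9) for $m<k\le m+K$, we get
$$K\limsup_n\gamma_m(u_n)^2\le4\qquad(m\ge0,\ K\ge1).$$
Thus $\gamma_m(u_n)\to0$ for every $m$. In particular, $\|u_n\|_1\to1$. By (3.9), we also have $\|u_n-P_mu_n\|_1\to0$ for every $m$.

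If $\varphi$ depends only on $\omega_1,\dots,\omega_m$, then $\int\varphi\,P_mu_n=0$ by independence. Hence $\int\varphi u_n\to0$. Since $|u_n|\le1$, density extends this to all $\varphi\in L^1(\Omega)$. In particular, $u_n\to0$ weakly. Finally, for $y\in E$,
$$\|u_n-y\|_1\ge\int(u_n-y)u_n\ge\|u_n\|_1^2-\int yu_n\longrightarrow1.$$
This proves (4). ∎

**Corollary 3.1.** *Let $E$ be a separable Banach space containing an isomorphic copy of $L^1[0,1]$, for example $E=C[0,1]$. Then $E$ has an equivalent uniformly Gâteaux differentiable, locally uniformly convex norm for which some nonempty weakly compact convex set $C$ admits a nonexpansive self-mapping $T$ without fixed points. For every $f\in\Sigma_C$, the path (1.1) has no strong cluster point as $t\to0$, and neither has (1.2) when $\lambda_n\to0$.*

*Proof.* An equivalent norm on a closed subspace extends to an equivalent norm on the whole space. We may therefore assume that $E$ contains $X=L^1[0,1]$ isometrically. Apply Theorem 3.1 to the tail system above, with $\mathcal B$ the family of finite sets. We verified (3.3) for every choice of the $n_j$, and the set $C$ of Theorem 3.2 is invariant under every $R_n$. Take $T=(I+S)/2$ on $C$ and apply Lemma 2.4. ∎

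*Remark 3.2.* (1) Self-mappings are weakly inward. Theorem 3.2 therefore shows that uniform convexity cannot be weakened to local uniform convexity in Corollary 3.1 of [13], even for weakly compact $C$. The example does not address convergence results which assume $F(T)\ne\emptyset$.

(2) The norm in Theorem 3.2 cannot be uniformly convex in every direction, since that condition gives normal structure and hence a fixed point in $C$ (see [10]).

(3) The mappings $R_n$ use a new coordinate to move a function towards the extreme points of an order interval. This idea comes from Alspach [1] and Schechtman [21]. Here the coordinates are not shifted, which gives $P_nR_n=P_n$ and hence (3.6).

Next we determine the separable spaces in which uniform Gâteaux differentiability always suffices on bounded domains. The implication (a) ⇒ (b) below uses the theorem of [18]: *every nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point.* No other proof in this paper depends on that preprint.

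**Theorem 3.3.** *For a separable Banach space $E$, the following are equivalent.*

(a) *$E$ is reflexive.*

(b) *For every equivalent uniformly Gâteaux differentiable norm, every nonempty bounded closed convex set $C$, every weakly inward nonexpansive $T:C\to E$ and every $f\in\Sigma_C$, the path (1.1) converges strongly to a fixed point of $T$.*

(c) *For every equivalent uniformly Gâteaux differentiable, locally uniformly convex norm, all nonempty bounded closed convex sets have the fixed point property for nonexpansive self-mappings.*

*If $E^*$ is separable, the norms in (c) may in addition be required to be Fréchet differentiable.*

*Proof.* The implication (a) ⇒ (b) follows from [18] and Lemma 2.5, and (b) ⇒ (c) is immediate.

Suppose that $E$ is not reflexive. By results of Singer [22] and Pełczyński [19], it contains a basic sequence $\{e_i\}$ such that $\inf_i\|e_i\|>0$ and the partial sums $s_n=e_1+\dots+e_n$ are bounded. Put $s_0=0$. On the closed linear span $X$ of this sequence, define
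$$P_n\Big(\sum_ia_ie_i\Big)=\sum_{i>n}a_ie_i,\qquad R_nx=s_n+P_nx.$$
Replace the norm of $X$ by the equivalent norm $\sup_{n\ge0}\|P_nx\|$, and extend it to an equivalent norm on $E$. Then (3.1) and (3.2) hold.

For any choice of the $n_j$, the vector in (3.3) is
$$v_k=\sum_{j>k}2^{k-j}(s_{n_j}-s_{n_k}).$$
Since $(P_{n_k}-P_{n_k+1})v_k=e_{n_k+1}$, we have $\|v_k\|\ge\|e_{n_k+1}\|/2$. So (3.3) holds.

Each $R_n$ is affine and continuous, and $R_ns_m=s_{\max\{n,m\}}$. Hence the bounded set $C=\overline{\operatorname{conv}}\{s_m:m\ge0\}$ is invariant under every $R_n$, and therefore under $S$. Theorem 3.1 now shows that (c) fails. If $E^*$ is separable, Lemma 2.2 allows us to take $\mathcal B$ to be the family of bounded sets, and the resulting norm is Fréchet differentiable. ∎

*Remark 3.3.* Basic sequences are a known source of affine mappings without fixed points; see [8]. What Theorem 3.1 adds is a norm on the whole space, with the stated smoothness and convexity, for which such a mapping is nonexpansive.

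Finally, we show that the two uniformities in Theorem 3.2(2) cannot be made joint. The proof localizes the classical argument that uniform smoothness implies normal structure (see [24]).

**Theorem 3.4.** *Let $E$ be a Banach space whose norm is uniformly smooth along every weakly compact set. Let $C$ be nonempty, weakly compact and convex, let $T:C\to E$ be nonexpansive and weakly inward, and let $f\in\Sigma_C$. Then the path (1.1) converges strongly to a fixed point of $T$.*

*Proof.* By Kirk's theorem, a weakly compact convex set with normal structure has the fixed point property (see [10]). In view of Lemma 2.5, it suffices to show that $C$ has normal structure.

Otherwise $C$ contains a diametral sequence $\{u_n\}$ [10, Chapter 4]. Its closed convex hull $K$ is weakly compact, and $\|u_n-y\|\to\operatorname{diam}K>0$ for every $y\in K$. After passing to a subsequence, translating and rescaling, we may assume that $u_n\to0\in K$ weakly and $\operatorname{diam}K=1$.

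Fix $m$ and $0<t<1$, and put $w_n=u_n-u_m$. Then $\|w_n\|\to1$. Since $(1-t)u_m\in K$, we also have $\|w_n+tu_m\|\to1$. Weak lower semicontinuity gives
$$\liminf_n\|w_n-tu_m\|\ge(1+t)\|u_m\|.$$
Consequently,
$$\sup\{\Delta_{\|\cdot\|}(x,y,t):\|x\|=1,\ y\in K\}\ge\frac{(1+t)\|u_m\|-1}{t}.$$
The right side tends to $1$ as $m\to\infty$. Since $t$ was arbitrary, the norm is not uniformly smooth along $K$, a contradiction. ∎

*Remark 3.4.* (1) The proof of Lemma 2.2 gives norms on $L^1[0,1]$, arbitrarily close to the usual one, which satisfy the hypothesis of Theorem 3.4. Thus the usual norm is a limit both of uniformly Gâteaux differentiable norms for which (1.1) always converges strongly on weakly compact convex sets, and of such norms for which it does not.

(2) This paper does not decide whether a Fréchet differentiable norm forces weakly compact convex sets to have the fixed point property. The space $L^1[0,1]$ has no such norm, and the domains constructed in Theorem 3.3 are not weakly compact.
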